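# The optimal second-order variance of unbiased splitting with unknown transition probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the splitting method for a rare event when the thresholds are fixed, each trial has unit cost, and the transition probabilities are unknown. With budget $C$, the two-step algorithm of Lagnoux-Renaudie exceeds the ideal variance by a relative amount of order $C^{-2/3}$. We give an exactly unbiased three-step algorithm whose relative excess is an explicit constant times $C^{-1}$, up to smaller terms. No unbiased sequential algorithm of mean cost at most $C$ lowers this constant on average over an open set of parameters. These results allow finitely many entrance classes at each threshold. For one class per threshold and transition probabilities in a compact subinterval of $(0,1)$, we also find the limiting local minimax relative variance of unbiased algorithms when the number $M$ of thresholds grows and $C$ is of order $M^2$.

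## 1. Introduction

A very small probability cannot be estimated by direct simulation at a reasonable cost. The splitting method approaches the rare event $L$ through nested events $L=L_{M+1}\subset L_M\subset\dots\subset L_1$, and restarts trials from those already reached. In the simplest model, which we call the *chain model*, trials are independent and a trial aimed at $L_i$ succeeds with probability $P_i$. The target is then
$$p=\mathbb P(L)=P_1\cdots P_{M+1}.$$

Lagnoux [10] found the best splitting numbers for a given mean number $C$ of trials. They depend on the unknown $P_i$. Lagnoux-Renaudie [11] therefore learns them in a first phase. She shows that, for her algorithm, this phase should have size of order $C^{2/3}$, which leaves a relative excess variance of order $C^{-2/3}$. She closes by asking what more phases would gain, and what happens when the chance of success depends on the entrance point.

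Several other works bear on these questions. Amrein and Künsch [1] tune an unbiased splitting scheme by a preliminary run. Lagnoux and Lezaud [12] compute the variance of branching splitting when each threshold has finitely many entrance classes. In reliability theory, first-order optimal designs for a product of proportions are given in [16] and [2], a three-stage design that is efficient nearly to second order in [3], and Bayes-optimal designs with few stages in [8]. For linear targets, [9] keeps an adaptive design unbiased by fixing each weight before the corresponding observation is made. To our knowledge, none of these works determines the best second-order coefficient for unbiased estimation of $p$.

We determine this coefficient in the model of [12], which contains the chain model. Write $\sigma^2/C$ for the ideal variance.

- A three-step algorithm, which needs no bounds on the transition probabilities and never exceeds $C$ trials, is unbiased with variance $\sigma^2/C+K/C^2+o(C^{-2})$. The constant $K$ is explicit.
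- No unbiased procedure of mean cost at most $C$, with any number of steps, improves on $K$ on average over an open set of parameters.
- With two batches of trials and a known relatively compact parameter set, the optimal constant in the same sense is $K+K'$, where $K'$ is also explicit.

In the chain model we also let $M\to\infty$, with the $P_i$ in a compact subinterval of $(0,1)$ and the ideal relative variance tending to $x$. The local minimax relative variance of unbiased procedures then tends to $e^x-1$ if $x\le1$, and to $ex-1$ if $x\ge1$.

The ingredients have classical sources. Sampling in three steps follows Hall [7]. Removing bias by computing a weight without the observation it multiplies goes back to unbiased ratio estimation [14]. Our second-order lower bound combines Wolfowitz's inequality [18], Bhattacharyya's second derivatives [4], and the integration by parts behind the van Trees inequality [6]. Curvature terms resembling $K$ appear in sequential estimation for one population [15]. The result for large $M$ uses a shift argument in the spirit of [5], together with fixed-effort splitting and Russian roulette (see [13]).

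Section 2 describes the model and the algorithm, and Section 3 collects three lemmas. Section 4 treats a fixed number of thresholds and Section 5 a growing number. Section 6 concludes, and the longer proofs are in the appendices.

## 2. Earlier results and general setting

### 2.1. The chain model

Put
$$Q_i=1-P_i,\qquad \varphi_i=\sqrt{Q_i/P_i},\qquad S=\sum_{i=1}^{M+1}\varphi_i .$$
If integrality is ignored, the optimal algorithm of [10] spends on average a fraction $\varphi_i/S$ of the budget on transition $i$, and has variance $p^2S^2/C$. Theorems 4.1 and 4.2 and Proposition 4.1 of [11] give the optimized two-step algorithm the variance
$$\frac{p^2S^2}{C}\bigl(1+c\,C^{-2/3}+o(C^{-2/3})\bigr),\tag{2.1}$$
where $c$ depends on the $P_i$ and on the initial splitting numbers. The loss is equivalent to a number of trials of order $C^{1/3}$. We use these results only for comparison.

### 2.2. Setting

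**2.2.1. The model.** Each of the thresholds $1,\dots,M$ is divided into finitely many entrance classes. These classes and the origin are the *types*, and $d$ is their number. A known set of edges joins each threshold to the next, and every type lies on a path from the origin to $L$.

A trial from type $v$ either follows one of the edges $e$ leaving $v$, with probability $P_e$, or dies. These probabilities form the block $P_v$. The parameter $P=(P_e)$ ranges over the open set $\Theta$ on which every edge and every death has positive probability. The chain model has one type per threshold, so $d=M+1$.

The $l$th trial from $v$ is recorded as the indicator vector $X_{v,l}$ of the edge followed, with $X_{v,l}=0$ for a death. These vectors are independent, with mean $P_v$ and covariance $\Sigma_v=\operatorname{diag}(P_v)-P_vP_v^{\top}$. The target is
$$p(P)=\sum_{\text{paths to }L}\ \prod_{e\in\text{path}}P_e .$$
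This polynomial is affine in each block, and $\partial_ep>0$ on $\Theta$. With $\nabla_v$ the gradient in block $v$, set
$$\sigma_v^2=\nabla_vp^{\top}\Sigma_v\nabla_vp,\qquad \sigma=\sum_v\sigma_v,\qquad w_v=\sigma_v/\sigma .$$
These functions are smooth and positive on $\Theta$. In the chain model, $\sigma=pS$ and $w_i=\varphi_i/S$. For an edge $e$ leaving $v$ we write $w_e=w_v$, and similarly for other scalars indexed by types.

A *procedure* decides at each moment whether to stop and, if not, which type to sample. It may use the past outcomes and an independent randomization. It makes $n_v$ trials from $v$, has cost $N=\sum_vn_v$, and returns an estimator $\hat p$.

Throughout, $\mathcal O$ is a nonempty open set with compact closure in $\Theta$, and $\underline w_v=\inf_{\mathcal O}w_v$. A procedure is *feasible on* $\mathcal O$ if
$$\mathbb E_P\,\hat p=p(P)\quad\text{and}\quad \mathbb E_PN\le C\qquad\text{for all }P\in\mathcal O .$$
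In the lower bounds, a procedure may know $\mathcal O$ and may even sample types that no particle has reached.

**2.2.2. The three-step algorithm.** Let $C$ be an integer, and put $m_1=\lceil C^{1/2}/d\rceil$ and $m_2=\lceil C^{3/4}/d\rceil$. Denote by $Y^{(i)}$ the vector of edge frequencies observed in step $i$ alone.

*Step 1.* Make $m_1$ trials from each type. Put $t=w(Y^{(1)})$ if $Y^{(1)}\in\Theta$, and $t_v=1/d$ otherwise.

*Step 2.* Make $k_v=\lfloor(C-C^{9/10})t_v\rfloor+m_2$ further trials from each type $v$.

*Step 3.* If $Y^{(2)}\in\Theta$ and the numbers $Cw_v(Y^{(2)})-k_v-m_1$ are all at least $1$, round each to an adjacent integer, preserving their sum, and make that many further trials. Otherwise divide the remaining budget as evenly as possible.

We take $C\ge C_0(d)$, large enough that $m_2\ge2$ and at least $d$ trials remain for step 3. The total cost is $C$.

**2.2.3. The estimator.** Let $j=(j_v)$ select one step 2 trial from each type. Let $Y^{j}$ be the step 2 frequencies with these trials removed. Let $Y'$ be the frequencies of the first $m_2$ step 2 trials from each type. Define
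$$\alpha_v^j=\frac{k_v}{Cw_v(Y^j)},\qquad \beta_v=\frac{m_1}{Cw_v(Y')},$$
with $\alpha_v^j=1$ if $Y^j\notin\Theta$, and $\beta_v=0$ if $Y'\notin\Theta$. The estimator is
$$\hat p_3=\frac1{\prod_vk_v}\sum_j p\Bigl(\bigl(\alpha_v^jX_{v,j_v}+(1-\alpha_v^j)Y_v^{(3)}\bigr)_v\Bigr)+\sum_v\beta_v\,\nabla_vp(Y^{(3)})\cdot\bigl(Y_v^{(1)}-Y_v^{(3)}\bigr).\tag{2.2}$$
A term of the first sum depends on $j$ only through the selected outcomes. The number of distinct terms is therefore bounded in $C$. In the chain model it is at most $2^{M+1}$.

When $P$ is known to lie in $\mathcal O$, step 1 can be omitted by taking $m_1=0$, $\beta=0$ and $t=\underline w$. We call the resulting two-step estimator $\hat p_2$.

**Remark 2.1.** In a simulation, a type can be sampled only after it has been reached. Within each step we treat the thresholds in order, and postpone the trials of a type until it is reached. If a type is still unreached at the end of step 1 or 2, some edge leaving a reached type has frequency zero. The frequencies of that step then lie outside $\Theta$, whatever the missing outcomes are. After step 1, this determines $t$. After step 2, it makes the estimator equal to $p(Y^{(2)})$, which does not involve the missing outcomes, and we stop. Thus the same estimator is obtained with at most $C$ trials. We analyze the version in which all $C$ trials are made.

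## 3. Mathematical tools

The law of a procedure's observations has a density $\Lambda$ with respect to a measure $\mu$ that does not depend on $P$. This density is the product of the probabilities of the observed outcomes. Define
$$U_v=\sum_{l\le n_v}(X_{v,l}-P_v),\qquad \ell=\nabla\log\Lambda=(\Sigma_v^{-1}U_v)_v,$$
and
$$g_e=\frac{\partial_ep}{w_e},\qquad F=p+\frac1C\sum_eg_eU_e .$$
All derivatives are taken in $P$, with the observations fixed. We write $\bar{\mathbb E}$ for expectation when $P$ is first drawn uniformly from $\mathcal O$.

The first lemma is Wolfowitz's inequality with its remainder. For the role of the exceptional null set, see [17].

**Lemma 3.1.** *Suppose that a procedure is feasible on $\mathcal O$ and $\bar{\mathbb E}\hat p^2<\infty$. Then, for almost every $P\in\mathcal O$,*
$$\operatorname{var}(\hat p)=\frac{\sigma^2}{C}\Bigl(2-\frac{\mathbb EN}{C}\Bigr)+\mathbb E(\hat p-F)^2 .$$
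*If $N$ is bounded, this holds for every $P\in\mathcal O$.*

**Lemma 3.2.** *Under the same assumptions, let $V=(V_e)$ be a function of $P$ and of the observed outcomes. Suppose that $V$ vanishes when $N>2C$, and is smooth in $P$ with compact support in $\mathcal O$. Put $T(V)=\operatorname{div}V+\ell\cdot V$. Then*
$$\bar{\mathbb E}\,T(V)=0,\qquad \bar{\mathbb E}\bigl[(\hat p-F)T(V)\bigr]=\bar{\mathbb E}[\nabla F\cdot V].$$

The notation $\tilde O$ hides constants and powers of $\log C$, uniformly for $P$ in a compact subset of $\Theta$. A *run* is a set of consecutive trials among the first $C$ trials from one type.

**Lemma 3.3.** *There is an event $\mathcal A$, whose complement has probability smaller than every power of $1/C$ as $C\to\infty$, on which the following hold.*

1. *Every run of length $r$ from type $v$ has mean $P_v+\tilde O(r^{-1/2})$.*
2. *Fix $c>0$. If two runs from the same type have lengths at least $cC$ and differ in at most $r$ trials, their means differ by $\tilde O(\sqrt r/C)$.*

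The three lemmas are proved in Appendix A.

## 4. The asymptotically optimal algorithm

In this section the types and edges are fixed, and $C\to\infty$.

### 4.1. Cost and variance

Define matrices indexed by the edges:
$$G_{ef}=\partial_ep\;\partial_f\log w_e,\qquad H=\nabla^2p-G-G^{\top}.$$
Define also the block-diagonal matrices
$$\Gamma=\operatorname{diag}\Bigl(\frac{\Sigma_v}{w_v}\Bigr),\qquad \Gamma'=\operatorname{diag}\Bigl(\Bigl(\frac1{\underline w_v}-\frac1{w_v}\Bigr)\Sigma_v\Bigr),$$
the second for $P\in\mathcal O$. Our two constants are
$$K=\tfrac12\operatorname{tr}(H\Gamma H\Gamma),\qquad K'=\operatorname{tr}(\Gamma G\Gamma'G^{\top}).$$

**Theorem 4.1.** *For every integer $C\ge C_0(d)$, the estimators $\hat p_3$ and $\hat p_2$ use at most $C$ trials and are unbiased at every $P\in\Theta$. Uniformly on compact subsets of $\Theta$,*
$$\operatorname{var}(\hat p_3)=\frac{\sigma^2}{C}+\frac{K}{C^2}+O(C^{-2.04}).$$
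*Uniformly on $\mathcal O$,*
$$\operatorname{var}(\hat p_2)=\frac{\sigma^2}{C}+\frac{K+K'}{C^2}+O(C^{-2.04}).$$

The proof is in Appendix B.

### 4.2. Optimality

We say that a family of procedures indexed by $C$ *has two batches* if there are deterministic integers $k_v=k_v(C)$ with two properties:

- the final counts $(n_v)$ are determined by the randomization and the outcomes $X_{v,l}$, $l\le k_v$;
- $\mathbb P_P(n_v\ge k_v\text{ for all }v)\to1$ for each $P\in\mathcal O$.

The procedure defining $\hat p_2$ has two batches.

**Theorem 4.2.** *For each $C$, let $\hat p$ come from a procedure that is feasible on $\mathcal O$. Then*
$$\liminf_{C\to\infty}\ C^2\int_{\mathcal O}\Bigl(\operatorname{var}_P(\hat p)-\frac{\sigma^2}{C}\Bigr)dP\ \ge\ \int_{\mathcal O}K\,dP .$$
*If the family has two batches, $K$ can be replaced by $K+K'$.*

The proof is in Appendix C. By Theorem 4.1 both bounds are attained. The first is attained by a single algorithm for all sets $\mathcal O$ at once.

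### 4.3. The constants in the chain model

**Proposition 4.1.** *In the chain model with $M\ge1$, we have $K=p^2S^4\kappa$, where*
$$\kappa=\frac12\sum_{i,j}w_iw_j\Bigl(1+\delta_{ij}\frac{P_i}{Q_i}-\frac{w_i}{2Q_i}-\frac{w_j}{2Q_j}\Bigr)^2\ \ge\ \frac12\Bigl(1-\sum_iw_i^2\Bigr)^2>0 .$$
*Moreover, $K'>0$ on $\mathcal O$.*

*Proof.* We have $P_j\partial_j\log w_i=(w_j-\delta_{ij})/(2Q_j)$ and $P_iP_j\partial_i\partial_jp=(1-\delta_{ij})p$. Hence $h_{ij}=P_iP_jH_{ij}/p$ is the expression squared in the formula for $\kappa$. Since $\Gamma_{ii}=P_i^2S^2w_i$, the formula follows. The inequality is Jensen's, because $\sum_{i,j}w_iw_jh_{ij}=1-\sum_iw_i^2$.

Finally, $\partial_iw_i<0$. So $G\ne0$, and $w_i>\underline w_i$ on the open set $\mathcal O$. Both $\Gamma$ and $\Gamma'$ are then positive definite, which gives $K'>0$. ∎

Thus (2.1) is replaced by
$$\operatorname{var}(\hat p_3)=\frac{p^2S^2}{C}\Bigl(1+\frac{\kappa S^2}{C}+O(C^{-1.04})\Bigr).$$
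Not knowing the $P_i$ costs $\kappa S^2+o(1)$ trials. When all the $P_i$ equal $P_0$, the matrix $(h_{ij})$ has the eigenvalue $M$ on constant vectors and $P_0/(1-P_0)$ on their orthogonal complement. In that case
$$\kappa S^2=\frac12\Bigl(M^2\,\frac{1-P_0}{P_0}+M\,\frac{P_0}{1-P_0}\Bigr).$$
For $M=11$ and $P_0=0.2$, the limiting loss is about $243$ trials.

## 5. A large number of thresholds

We stay in the chain model. If the $P_i$ remain in an interval $[a,b]\subset(0,1)$, the event becomes rarer only when $d=M+1$ grows. A fixed relative precision then needs a budget of order $d^2$, and the expansions of Section 4 no longer apply. Put
$$\Psi(x)=\begin{cases}e^x,&0<x\le1,\\ ex,&x\ge1.\end{cases}$$

**Theorem 5.1.** *Let $\mathcal O_d\subset[a,b]^d$ be open cubes whose sides $\delta_d$ satisfy $\delta_d\to0$ and $d\delta_d\to\infty$. Let $S_0$ be the value of $S$ at the centre of $\mathcal O_d$, and suppose that $C=C_d$ satisfies $S_0^2/C\to x\in(0,\infty)$. Then*
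$$\lim_{d\to\infty}\ \inf\ \sup_{P\in\mathcal O_d}\frac{\operatorname{var}_P(\hat p)}{p^2}=\Psi(x)-1,$$
*where the infimum is over procedures feasible on $\mathcal O_d$. The limit is attained by procedures that know only $a$, $b$, $d$ and $C$.*

The proof is in Appendix D.

The ideal relative variance $S^2/C$ tends to $x$ here. Ignorance of the $P_i$ multiplies it by $(\Psi(x)-1)/x$, which increases from $1$ to $e$. The theorem is consistent with Proposition 4.1, since $\kappa=\frac12+O(1/d)$ on $[a,b]^d$ and $e^x-1=x+x^2/2+O(x^3)$.

## 6. Conclusion

For unbiased estimation with fixed thresholds, the gain from additional phases is now quantified to order $C^{-2}$. Two batches give the coefficient $K+K'$, three give $K$, and further adaptation gains nothing on average over an open set. This remains true when success depends on the entrance class.

The results have limits. The lower bounds concern unbiased estimators only. The bound $K+K'$ does not cover a second phase whose size reacts to its own outcomes, as in branching. The estimator (2.2) is not constrained to lie in $[0,1]$. Its step sizes were chosen to simplify the proof, and we have not studied its behaviour at moderate budgets. A continuum of entrance points remains to be treated.

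## Appendix A. Proofs of the lemmas

**Lemma 3.1.** The vector $U$ is a martingale with bounded increments, stopped at the integrable time $N$. Hence $\mathbb EU=0$ and $\mathbb E[UU^{\top}]=\operatorname{diag}(\Sigma_v\,\mathbb En_v)$. Since $g_v^{\top}\Sigma_vg_v=\sigma^2$ for every $v$,
$$\mathbb EF=p,\qquad \operatorname{var}(F)=\sigma^2\,\mathbb EN/C^2 .$$

By the Cauchy–Schwarz inequality, $\bar{\mathbb E}|\hat p\,\ell_e|<\infty$. For $\phi\in C_c^\infty(\mathcal O)$, Fubini's theorem and unbiasedness therefore give
$$\int\phi\,\mathbb E_P[\hat p\,\ell_e]\,dP=\int\hat p\int\phi\,\partial_e\Lambda\,dP\,d\mu=-\int p\,\partial_e\phi\,dP=\int\phi\,\partial_ep\,dP .$$
So $\mathbb E[\hat p\,\ell]=\nabla p$ almost everywhere. If $N$ is bounded, both sides are polynomials and agree everywhere. At any point of equality,
$$\operatorname{cov}(\hat p,F)=\frac1C\sum_vg_v^{\top}\Sigma_v\nabla_vp=\frac{\sigma^2}{C}.$$
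Expanding $\mathbb E(\hat p-F)^2$ gives the result. ∎

**Lemma 3.2.** We have $\Lambda\,T(V)=\operatorname{div}(\Lambda V)$. Integrate by parts in $P$ with the observations fixed, noting that $\hat p$ does not depend on $P$, and then integrate against $\mu$. Fubini's theorem applies because only finitely many outcome sequences have $N\le2C$. ∎

**Lemma 3.3.** Let $\mathcal A$ be the event that, for every $r$, each coordinate of the centred sum over each run of length $r$ is at most $\sqrt r\log C$ in absolute value. Hoeffding's inequality gives $\mathbb P(\mathcal A^c)=O(C^2e^{-2\log^2C})$, and part 1 follows.

In part 2, the centred sums are $\tilde O(\sqrt C)$ and differ by $\tilde O(\sqrt r)$. The reciprocals of the lengths differ by $O(r/C^2)$. Since we may assume $r\le C$, the claim follows. ∎

## Appendix B. Proof of Theorem 4.1

We treat both estimators together and write $\hat p$ for either. Put $t^*=w(P)$ for $\hat p_3$ and $t^*=\underline w$ for $\hat p_2$. For $\hat p_3$, read $\Gamma'=0$ and $K'=0$ below. For $\hat p_2$, omit the terms involving step 1.

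**Unbiasedness.** Given steps 1 and 2, the blocks $Y_v^{(3)}$ are independent with means $P_v$. Each term of (2.2) is affine in each of these blocks, because $\nabla_vp$ does not depend on block $v$. Taking the conditional expectation therefore replaces $Y^{(3)}$ by $P$.

In the first sum, condition next on step 1, which fixes the $k_v$. For a given $j$, condition also on the step 2 trials not selected by $j$, which fixes $\alpha^j$. The vectors $\alpha_v^jX_{v,j_v}+(1-\alpha_v^j)P_v$ are then independent with means $P_v$, so the term has mean $p(P)$.

In the second sum, $\beta$ depends only on the trials numbered $m_1+1,\dots,m_1+m_2$ from each type. It is thus independent of $Y^{(1)}$, and the sum has mean zero.

**Reduction to $\mathcal A$.** A frequency vector in $\Theta$ formed from at most $C$ trials per type gives every outcome probability at least $1/C$. At such a point $C^{-M}\le\partial_ep\le1$, so $C^{-M-1}\le\sigma_v\le1$. The weights, and hence $\hat p$, are therefore bounded by a power of $C$. Consequently, the expansions obtained below on $\mathcal A$ also hold in $L^2$.

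We now work on $\mathcal A$, with $C$ large. Lemma 3.3 gives
$$Y^{(1)}-P=\tilde O(C^{-1/4}),\qquad Y'-P=\tilde O(C^{-3/8}),\qquad Y^{(2)}-P=\tilde O(C^{-1/2}).$$
It follows that $k_v/C=t_v^*+O(C^{-1/10})$ and
$$Cw_v(Y^{(2)})-k_v-m_1=C(w_v-t_v^*)+C^{9/10}t_v^*+\tilde O(C^{3/4}).$$
This is at least a positive constant times $C^{9/10}$. The first alternative of step 3 therefore applies, and
$$n_v=Cw_v(Y^{(2)})+O(1),\qquad Y^{(3)}-P=\tilde O(C^{-9/20}).\tag{B.1}$$

**Comparison with the pooled frequencies.** Let $o=(o_v)$ range over the choices of one outcome per type, and let $\pi_y(o)$ be its probability under the parameter $y$. Define
$$\Xi(y,z,\tau,h)=\sum_o\pi_y(o)\,p\Bigl(\Bigl(z_v+\frac{\tau_v}{w_v(y^o)}(o_v-z_v)\Bigr)_v\Bigr),\qquad y_v^o=y_v-\frac{h\,(o_v-y_v)}{\tau_v-h}.$$
The first term of (2.2) is $\Xi(Y^{(2)},Y^{(3)},k/C,1/C)$, and $\Xi$ is smooth near $(P,P,t^*,0)$.

At $h=0$ the weights do not depend on $o$. Since $p$ is affine in each block, the value at $h=0$ is $p(\check P)$, where
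$$\check P_v=Y_v^{(3)}+\frac{k_v}{Cw_v(Y^{(2)})}\bigl(Y_v^{(2)}-Y_v^{(3)}\bigr).$$
By Taylor's formula, the first term of (2.2) equals
$$p(\check P)+b_0/C+\tilde O(C^{-11/10}),$$
where $b_0=\partial_h\Xi(P,P,t^*,0)$ is not random.

Let $\hat P_v$ be the mean of all $n_v$ trials from $v$, so that
$$\hat P_v=Y_v^{(3)}+\frac{k_v}{n_v}\bigl(Y_v^{(2)}-Y_v^{(3)}\bigr)+\frac{m_1}{n_v}\bigl(Y_v^{(1)}-Y_v^{(3)}\bigr).$$
By (B.1), the coefficient $k_v/n_v$ differs from the one in $\check P_v$ by $O(1/C)$. Also $m_1/n_v-\beta_v=\tilde O(C^{-7/8})$. Hence
$$\hat P_v-\check P_v=\beta_v\bigl(Y_v^{(1)}-Y_v^{(3)}\bigr)+\tilde O(C^{-9/8})=\tilde O(C^{-3/4}).$$
On the segment from $\check P$ to $\hat P$, the gradient of $p$ is $\nabla p(Y^{(3)})+\tilde O(C^{-9/20})$. So the second term of (2.2) equals $p(\hat P)-p(\check P)+\tilde O(C^{-9/8})$, and
$$\hat p=p(\hat P)+b_0/C+\tilde O(C^{-11/10}).\tag{B.2}$$

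**The quadratic term.** Put $\Delta=\hat P-P$ and $\Delta'=Y^{(2)}-\hat P$. Both are $\tilde O(C^{-1/2})$. By the definition of $F$ and by (B.1),
$$F=p+\sum_e\frac{n_e}{Cw_e}\,\partial_ep\,\Delta_e,\qquad \frac{n_e}{Cw_e}=1+\nabla\log w_e\cdot(\Delta+\Delta')+\tilde O(C^{-1}).$$
Expanding $p(\hat P)$ to second order gives
$$p(\hat P)-F=\tfrac12\Delta^{\top}H\Delta-\Delta^{\top}G\Delta'+\tilde O(C^{-3/2}).\tag{B.3}$$

We next remove the random sample sizes. Write $\bar X_v(r)$ for the mean of the first $\lfloor r\rfloor$ trials from $v$, and set
$$\varepsilon_v=\bar X_v(Cw_v)-P_v,\qquad \varepsilon_v'=\bar X_v(Ct_v^*)-\bar X_v(Cw_v).$$
These runs differ from those defining $\Delta$ and $\Delta'$ in $O(C^{9/10})$ trials. By Lemma 3.3, both $\Delta-\varepsilon$ and $\Delta'-\varepsilon'$ are $\tilde O(C^{-11/20})$. With (B.2) and (B.3), this yields
$$\bigl\|\hat p-F-b_0/C-W\bigr\|_{L^2}=\tilde O(C^{-21/20}),\qquad W=\tfrac12\varepsilon^{\top}H\varepsilon-\varepsilon^{\top}G\varepsilon'.$$

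The vectors $\varepsilon$ and $\varepsilon'$ are centred and uncorrelated, with covariances $\Gamma/C+O(C^{-2})$ and $\Gamma'/C+O(C^{-2})$. They are linear in $O(C)$ independent bounded variables, with coefficients $O(1/C)$. Their joint fourth cumulants are therefore $O(C^{-3})$, and
$$\operatorname{var}(W)=\frac{K+K'}{C^2}+O(C^{-3}).$$
Since $\hat p-F$ is centred,
$$\mathbb E(\hat p-F)^2=\operatorname{var}(W)+\tilde O(C^{-41/20}).$$
Lemma 3.1 with $N=C$ completes the proof. ∎

## Appendix C. Proof of Theorem 4.2

We may assume that the lower limit is finite, and pass to a subsequence along which it is attained. By Lemma 3.1, $C^2\bar{\mathbb E}(\hat p-F)^2$ is then bounded, and it suffices to bound this quantity from below. For any field $V$ as in Lemma 3.2, expanding a square gives
$$C^2\,\bar{\mathbb E}(\hat p-F)^2\ \ge\ 2\,\bar{\mathbb E}[\nabla F\cdot V]-\bar{\mathbb E}\bigl(T(V)/C\bigr)^2 .\tag{C.1}$$

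Put $\nu_v=n_v/C$ and $\chi=\mathbf 1\{N\le2C\}$. Fix $\phi\in C_c^\infty(\mathcal O)$ with $0\le\phi\le1$. Differentiation gives
$$\partial_eF=g_e(w_e-\nu_e)+\frac1C\sum_f(\partial_eg_f)U_f,\qquad \partial_eg_f=\frac{(H+G)_{ef}}{w_f},\tag{C.2}$$
$$\partial_e\partial_fF=\partial_e\partial_fp-\nu_e\,\partial_fg_e-\nu_f\,\partial_eg_f+O(|U|/C).\tag{C.3}$$

**The allocation converges.** Take the field whose only nonzero coordinate is $V_e=\chi\phi\,(w_e-\nu_e)$. Then $\bar{\mathbb E}\,T(V)^2=O(C)$. Lemma 3.2, the Cauchy–Schwarz inequality and (C.2) give
$$\bar{\mathbb E}\bigl[\chi\phi\,g_e(w_e-\nu_e)^2\bigr]=O(C^{-1/2}).$$
Since $g_e>0$ and $\phi$ is arbitrary, the bounded vector $\chi(\nu-w)$ tends to zero in probability under $\bar{\mathbb E}$. The cost constraint now yields
$$1\ge\bar{\mathbb E}N/C\ge\bar{\mathbb E}\chi+2\,\bar{\mathbb E}(1-\chi)+o(1).$$
Hence $\chi\to1$ and $\nu\to w$ in probability.

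By Kolmogorov's maximal inequality, replacing $n_v$ by $\lfloor Cw_v\rfloor$ changes $U_v/\sqrt C$ by a term that tends to zero in probability. By Doob's inequality, $\chi U/\sqrt C$ is bounded in every $L^r$, $r<\infty$. The central limit theorem thus shows that $(P,\chi\ell/\sqrt C)$ converges in law, with all moments, to $(P,\zeta)$. Given $P$, the vector $\zeta$ is centred Gaussian with covariance $\Gamma^{-1}$.

From (C.2), (C.3) and $\ell_v=\Sigma_v^{-1}U_v$, we also obtain, in each such $L^r$,
$$\chi\nabla F\to0,\qquad \chi\nabla^2F\to-H,\qquad \chi\nabla\ell/C\to-\Gamma^{-1}.$$

**The general bound.** Let $B(P)$ be any smooth matrix field with compact support in $\mathcal O$. The first identity of Lemma 3.2, applied to $\chi B^{\top}\nabla F$, gives
$$\bar{\mathbb E}\bigl[\chi\,\nabla F^{\top}B\ell\bigr]=-\bar{\mathbb E}\bigl[\chi\operatorname{div}(B^{\top}\nabla F)\bigr]\longrightarrow\bar{\mathbb E}\operatorname{tr}(HB).\tag{C.4}$$

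Choose $B=\frac12\phi\,\Gamma H\Gamma$ and $V=\chi B\ell$. Then $\bar{\mathbb E}[\nabla F\cdot V]\to\bar{\mathbb E}[\phi K]$. Moreover, $T(V)/C$ converges with all moments to
$$\zeta^{\top}B\zeta-\operatorname{tr}(B\Gamma^{-1}).$$
Given $P$, this variable has second moment $2\operatorname{tr}(B\Gamma^{-1}B\Gamma^{-1})=\phi^2K$. The right-hand side of (C.1) therefore tends to $\bar{\mathbb E}[(2\phi-\phi^2)K]$. Letting $\phi\uparrow1$ proves the first assertion.

**Two batches.** Since $\nu\to w$, and $n_v\ge k_v$ with probability tending to one, we have $\limsup k_v/C\le\underline w_v$. Replace $k_v$ by $\max(k_v,\lceil C\underline w_v\rceil)$. Then $k_v/C\to\underline w_v$. The counts $n_v$ remain measurable with respect to the $\sigma$-field $\mathcal F$ generated by the randomization and the $X_{v,l}$, $l\le k_v$. Put
$$R_v=\frac1{\underline w_v}\sum_{k_v<l\le n_v}(X_{v,l}-P_v),\qquad D=\Gamma'\ell-R,\qquad V'=-\chi\phi\,\Gamma GD .$$

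The outcomes in $R$ are independent of $\mathcal F$, so
$$\mathbb E[R\mid\mathcal F]=0,\qquad \mathbb E[RU^{\top}\mid\mathcal F]=\operatorname{diag}\bigl((n_v-k_v)^+\Sigma_v/\underline w_v\bigr).$$
Both $\chi$ and $\nu$ are $\mathcal F$-measurable. Hence (C.2) gives
$$\bar{\mathbb E}\bigl[\chi\phi\,\nabla F^{\top}\Gamma GR\bigr]\longrightarrow\bar{\mathbb E}\bigl[\phi\operatorname{tr}\bigl(\Gamma G\Gamma'(H+G^{\top})\bigr)\bigr].$$
Subtracting (C.4) for the matrix field $\phi\,\Gamma G\Gamma'$, we find that $\bar{\mathbb E}[\nabla F\cdot V']\to\bar{\mathbb E}[\phi K']$.

The maximal inequalities used above also apply to $R$. Thus $\chi(\ell,D)/\sqrt C$ converges with all moments, jointly with $P$, to a pair $(\zeta,\eta)$ that is centred Gaussian given $P$. On $\{n_v\ge k_v\}$,
$$D_v=\frac1{\underline w_v}\sum_{l\le k_v}(X_{v,l}-P_v)-\frac{U_v}{w_v}.$$
This formula shows that, given $P$, the vector $\eta$ has covariance $\Gamma'$ and is independent of $\zeta$. It also shows that $\chi\nabla D/C\to0$ in probability, and hence in every $L^r$ by the same moment bounds.

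Consequently, $T(V')/C$ converges, jointly with $T(V)/C$, to $-\phi\,\zeta^{\top}\Gamma G\eta$. Given $P$, this limit has second moment $\phi^2K'$ and is uncorrelated with the limit of $T(V)/C$. Applying (C.1) to $V+V'$ gives the limiting lower bound $\bar{\mathbb E}[(2\phi-\phi^2)(K+K')]$. Let $\phi\uparrow1$. ∎

## Appendix D. Proof of Theorem 5.1

**Upper bound.** Let $m=\lceil\sqrt d\rceil$. At each level in turn, make $m$ trials, and continue until a success if there has been none. The mean cost of this pilot is at most $d(m+1/a)$.

Truncate the frequency of the first $m$ trials at level $i$ to $[a,b]$. Let $\tilde\varphi_i$ be the resulting estimate of $\varphi_i$, and put $\tilde S=\sum_i\tilde\varphi_i$. Uniformly on $[a,b]^d$,
$$\mathbb E\Bigl[\frac1d\sum_i|\tilde\varphi_i-\varphi_i|\Bigr]=O(m^{-1/2}).\tag{D.1}$$

Put $C'=C-d(m+1/a+1)$, so that $C'\sim C$, and let $C''=\max(C',\tilde S^2)$. With probability $1-C'/C''$, return $0$. Otherwise make $\lceil C''\tilde\varphi_i/\tilde S\rceil$ fresh trials at each level $i$, and return $C''/C'$ times the product of their success frequencies.

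This procedure is unbiased and has mean cost at most $C$. Given the pilot, the second moment of $\hat p/p$ is at most
$$\frac{C''}{C'}\prod_i\Bigl(1+\frac{\tilde S\varphi_i^2}{C''\tilde\varphi_i}\Bigr)\le\frac{C''}{C'}\exp\Bigl(\frac{\tilde S}{C''}\sum_i\frac{\varphi_i^2}{\tilde\varphi_i}\Bigr).$$
The right-hand side is bounded. By (D.1), it tends in probability, uniformly on $\mathcal O_d$, to $(1\vee x)\exp(x/(1\vee x))=\Psi(x)$. Taking expectations proves the upper bound.

**Lower bound.** Consider feasible procedures, and let $\bar m=\sup_{\mathcal O_d}\mathbb E\hat p^2/p^2$. Fix $A,\epsilon>0$ and put $A'=A+1/\epsilon$. Define a curve through the centre of the cube by
$$P_i(y)=\sin^2\Bigl(\frac{\theta_i+y/S_0}{2}\Bigr),\qquad |y|\le A',$$
where the $\theta_i\in(0,\pi)$ are chosen so that $P(0)$ is the centre.

Each coordinate moves by $O(1/d)$, so the curve lies in $\mathcal O_d$ for large $d$. Along it, $\partial_y\log p=S/S_0\to1$. Hence $p(P(y))=p_0e^y(1+o(1))$ uniformly, where $p_0=p(P(0))$.

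Let $s_i$ be the number of successes observed at level $i$. Then
$$I_y:=-\partial_y^2\log\Lambda_y=\frac1{2S_0^2}\sum_i\Bigl(\frac{s_i}{P_i(y)}+\frac{n_i-s_i}{1-P_i(y)}\Bigr).$$
Wald's identity gives $\mathbb E_yI_y=\mathbb E_yN/S_0^2$. Put $I=\sup_{|y|\le A'}I_y$. We have $I\le(1+O(1/d))I_y$ with a deterministic error, so $\mathbb E_yI\le1/x+o(1)$ uniformly in $y$.

Let $u=1/(I+\epsilon)$. It depends on the observations but not on $y$, and $u\le1/\epsilon$. For $|y|\le A$, the bound on the second derivative gives
$$\Lambda_y\le e^{Iu^2/2}\sqrt{\Lambda_{y-u}\Lambda_{y+u}}\le e^{u/2}\sqrt{\Lambda_{y-u}\Lambda_{y+u}} .$$
Therefore
$$\frac{|\hat p|}{p_0}e^{-y}\Lambda_y\le\Bigl(\frac{\hat p^2}{p_0^2}e^{-2(y-u)}\Lambda_{y-u}\Bigr)^{1/2}\bigl(e^{-u}\Lambda_{y+u}\bigr)^{1/2}.$$
Integrate over $|y|\le A$ and against $\mu$, and apply the Cauchy–Schwarz inequality. In each factor, shift $y$ with the observations fixed and enlarge its range to $[-A',A']$. Using unbiasedness on the left, we obtain
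$$(2A)^2(1-o(1))\le2A'\,\bar m\int_{-A'}^{A'}\mathbb E_y\,e^{-1/(I+\epsilon)}\,dy .$$

The function $\Phi(r)=1/\Psi(1/r)$ equals $r/e$ on $(0,1]$ and $e^{-1/r}$ on $[1,\infty)$. It is increasing and concave, and it dominates $e^{-1/r}$. By Jensen's inequality, the last integrand is at most $\Phi(1/x+\epsilon+o(1))$. Thus
$$\liminf_{d\to\infty}\bar m\ge\frac{(A/A')^2}{\Phi(1/x+\epsilon)} .$$
Letting $A\to\infty$ and then $\epsilon\to0$ gives $\liminf\bar m\ge\Psi(x)$. ∎

## References

[1] Amrein, M. and Künsch, H. R. (2011). A variant of importance splitting for rare event estimation: fixed number of successes. *ACM Trans. Model. Comput. Simul.* **21**.

[2] Benkamra, Z., Terbeche, M. and Tlemcani, M. (2012). An allocation scheme for estimating the reliability of a parallel-series system. arXiv:1202.5334.

[3] Benkamra, Z., Terbeche, M. and Tlemcani, M. (2015). Nearly second order three-stage design for estimating a product of several Bernoulli proportions. *J. Statist. Planning Infer.* **167**.

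[4] Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* **8**.

[5] Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* **22**.

[6] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**.

[7] Hall, P. (1981). Asymptotic theory of triple sampling for sequential estimation of a mean. *Ann. Statist.* **9**.

[8] Hardwick, J. and Stout, Q. F. (2002). Optimal few-stage designs. *J. Statist. Planning Infer.* **104**.

[9] Hu, H., Xu, X., Hao, J. and Li, J. (2026). Variance reduction in LLM evaluation via unbiased adaptive allocation. arXiv:2612.43785.

[10] Lagnoux, A. (2006). Rare event simulation. *Prob. Eng. Inf. Sci.* **20**.

[11] Lagnoux-Renaudie, A. (2009). A two-step branching splitting model under cost constraint for rare event analysis. *J. Appl. Prob.* **46**.

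[12] Lagnoux, A. and Lezaud, P. (2016). Multilevel branching splitting algorithm for estimating rare event probabilities. arXiv:1602.02893.

[13] L'Ecuyer, P., Demers, V. and Tuffin, B. (2006). Splitting for rare-event simulation. In *Proc. 2006 Winter Simulation Conference*.

[14] Mickey, M. R. (1959). Some finite population unbiased ratio and regression estimators. *J. Amer. Statist. Assoc.* **54**.

[15] Okamoto, I., Amari, S. and Takeuchi, K. (1991). Asymptotic theory of sequential estimation: differential geometrical approach. *Ann. Statist.* **19**.

[16] Rekab, K. (1993). A sampling scheme for estimating the reliability of a series system. *IEEE Trans. Reliab.* **42**.

[17] Simons, G. and Woodroofe, M. (1983). The Cramér–Rao inequality holds almost everywhere. In *Recent Advances in Statistics*, Academic Press.

[18] Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.* **18**.
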